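# Fair Revenue Distribution with Matroid Utilities: A Tight $\sqrt{\log m}$ Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data market pays its $m$ sellers their Shapley shares of the revenue, and each seller may be promised a minimum payment. Joseph, Song and Chaudhury showed that, for submodular utilities, feasible payment thresholds can be met up to a factor $\tilde O(\log m)$. We determine how far this factor can be improved when buyer utilities are weighted matroid rank functions given by value oracles. If the positive thresholds differ by a factor of at most $\Delta$, the best factor that a randomized polynomial-time algorithm can guarantee is $\Theta(\min\{\sqrt{\log(m\Delta)},\log m\})$. For equal thresholds it is $\Theta(\sqrt{\log m})$.

The lower bound is unconditional. It holds with one buyer type and no revenue requirement, against $\exp(m^{1-\delta})$ queries for any fixed $\delta\in(0,1)$, and even if an oracle reports Shapley shares with exponentially small relative error. The matching algorithm retains any fixed fraction below one of the maximum revenue. The improvement does not extend to gross substitutes utilities, for which the factor with equal thresholds is $\Theta(\log m)$.

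**CCS CONCEPTS:** Theory of computation → Algorithmic game theory.

**KEYWORDS:** Data marketplace; fairness; Shapley share; matroids; query complexity

## 1 INTRODUCTION

A data marketplace serves prediction tasks with hosted datasets, charges buyers for the accuracy they gain, and divides the proceeds by a credit-sharing rule such as the Shapley share [1]. When datasets overlap, the choice of which ones to use also decides who is paid. Joseph, Song and Chaudhury [9] therefore give each seller a compensation threshold and maximize revenue subject to these thresholds. They show that this problem, Fair-Revenue-Max, is NP-hard even for one buyer type and equal thresholds. For submodular utilities they give a bi-criteria $\tilde O(\log m)$-approximation, where $\tilde O$ hides a logarithm of the buyers' willingness to pay. They also suggest that an oracle for Shapley shares might allow better guarantees.

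We study the gap between these results for a basic model of redundant data. A buyer gives each dataset a quality score $v_j\ge0$, and a matroid specifies which collections are free of redundancy. For example, these may be the linearly independent sets of features, or the sets with at most one source per region. The buyer uses the best such collection available:
$$u(S)=\max\Big\{\sum_{j\in I}v_j:\ I\subseteq S\text{ independent}\Big\}.$$
This is a *weighted matroid rank function*. The interchangeable datasets that motivate [9] form the rank-one case with equal scores.

### 1.1 Our Contributions

**The Problem.** We write out the program described in [9]. There is a set $N$ of $m\ge2$ sellers, and there are $n$ buyer types. Type $i$ has utility $u_i$ and pays $\mu_i$ per unit of utility. An *allocation* $\mathbf x$ gives each type $i$ a probability distribution $(x_{i,S})_{S\subseteq N}$ over bundles. Seller $j$ receives
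$$p_j(\mathbf x)=\sum_i\mu_i\sum_S x_{i,S}\,\psi^i_j(S),$$
where $\psi_j^i(S)$ is its Shapley share of $u_i(S)$. The revenue is $\sum_jp_j(\mathbf x)$.

Given thresholds $\tau_j\ge0$, call $\mathbf x$ *$\eta$-fair* if $p_j(\mathbf x)\ge\tau_j/\eta$ for all $j$. An instance is *feasible* if it has a $1$-fair allocation. Its *spread* is the ratio of the largest threshold to the smallest positive one. Put
$$\Lambda(m,\Delta)=\min\{\sqrt{\log(m\Delta)},\ \log m\}.$$

A *value query* returns $u_i(S)$. A *share query* of relative error $\xi$ may return any number within a factor $1\pm\xi$ of $\psi_j^i(S)$.

**Computational Results.** We begin with the lower bound.

**Theorem 1.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all sufficiently large $m$ and all $\Delta\ge1$. Consider a randomized algorithm that makes at most $\exp(m^{1-\delta})$ value queries and share queries of relative error $\exp(-m^{1-\delta})$. There is a feasible instance with $m$ sellers, one buyer type, a weighted matroid rank utility and spread at most $\Delta$ on which, for some valid answers to the share queries, the output is $c_\delta\Lambda(m,\Delta)$-fair with probability at most $1/m$.*

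The bound is attained for any number of buyer types, each with its own matroid and scores.

**Theorem 2.** *Consider a feasible instance with weighted matroid rank utilities and spread $\Delta$, and let $\varepsilon\in(0,1)$. A randomized polynomial-time algorithm using only value queries finds, with high probability, an $O(\Lambda(m,\Delta)/\varepsilon)$-fair allocation. Its revenue is at least $(1-\varepsilon)\sum_i\mu_iu_i(N)$, which is a $1-\varepsilon$ fraction of the maximum revenue without fairness constraints.*

This factor does not depend on the $\mu_i$. Our last result shows that the improvement is lost for gross substitutes, a subclass of submodular utilities that contains the weighted matroid rank functions.

**Theorem 3.** *For gross substitutes utilities, the statement of Theorem 1 holds with equal thresholds and with $c_\delta\log m$ in place of $c_\delta\Lambda(m,\Delta)$.*

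With equal thresholds, $O(\log m)$ is achievable for all monotone submodular utilities (see the end of Section 4). We obtain the following picture in the value-oracle model.

| Utilities (equal thresholds) | Best polynomial-time fairness factor |
|---|---|
| Matroid rank | $1$ |
| Weighted matroid rank | $\Theta(\sqrt{\log m})$ |
| Gross substitutes | $\Theta(\log m)$ |

The square root comes from a trade-off. A Shapley share averages a seller's marginal contribution over an arrival time in $[0,1]$. In a matroid, the weighted credit earned after time $2^{-h}$ is at most $O(h)$ times that of the best independent set. Credit earned earlier reveals redundancy, and redundancy lets one bundle serve $\Omega(h)$ scales of seller weights at once. With $L$ scales, the loss is $O(h+L/h)$. Our lower bound makes both terms necessary.

### 1.2 Related Work

The closest results are those of [9] and of Bhaskara et al. [6], who study balanced data exchange. The latter use the Plotkin–Shmoys–Tardos framework [15] to reduce their problem to maximizing a weighted sum of shares. They prove NP-hardness and an $O(\log n)$ approximation for $n$ agents. We use the same reduction, with variable step sizes as in Garg and Könemann [8]. We know of no earlier superconstant lower bound for Fair-Revenue-Max, or sublogarithmic guarantee for weighted matroid rank utilities.

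Akrami and Chaudhury [3] study reciprocal and core-stable exchange, a different objective. Logarithmic guarantees for a related objective appear in assortment optimization [5]. Nagamochi et al. [12] study the complexity of Shapley values in matroid base games.

Hiding a balanced partition from a value oracle is an idea of Feige et al. [7] and Svitkina and Fleischer [17]. Our use of pairs of sellers that jointly span other sellers resembles the "hat" example for matroid secretary problems [4]. The new ingredients are the multi-scale instances of Section 3 and the oracle of Lemma 4.

## 2 PRELIMINARIES

All utilities are monotone and submodular, with $u(\emptyset)=0$. We write $u(j\mid P)=u(P\cup\{j\})-u(P)$ and $v(X)=\sum_{j\in X}v_j$. The symbol $\log$ has base two.

Give the sellers independent uniform arrival times in $[0,1]$, and let $S(t)$ be the members of $S$ that arrive by time $t$. The share of $j\in S$ is its expected marginal contribution on arrival [13]:
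$$\psi_j(S)=\int_0^1\mathbb E\big[u(j\mid S(t)-j)\big]\,dt. \tag{1}$$
Sellers outside $S$ receive zero. Marginals lie in $[0,u(\{j\})]$, and $j$ arrives first with probability at least $1/m$. Hence
$$u(\{j\})/m\le\psi_j(S)\le u(\{j\})\qquad(j\in S). \tag{2}$$

Let $u$ be a weighted matroid rank function with underlying rank function $r$. The greedy algorithm gives $u(S)=\int_0^\infty r(\{j\in S:v_j\ge\theta\})\,d\theta$. Call $j\in S$ *fresh* if it is not spanned by the earlier members of $S$ of score at least $v_j$, and let $\varphi_j(S)$ be the probability of this event. If all scores are integer powers of two, then
$$\tfrac12v_j\varphi_j(S)\le\psi_j(S)\le v_j\varphi_j(S). \tag{3}$$
Indeed, the marginal of $j$ in the integrand is the indicator of freshness for $\theta\in(v_j/2,v_j]$. It is no larger for smaller $\theta$, and zero for larger $\theta$.

For an unweighted rank function, $\psi(S)$ is an average of indicator vectors of independent sets, and an independent bundle pays exactly its indicator vector. Fair-Revenue-Max is then a linear program over matroid polytopes, which is solvable in polynomial time [16]. This explains the first row of the table.

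## 3 INTRACTABILITY RESULTS

Throughout this section there is one buyer type, with $\mu=1$.

### 3.1 Hiding a Coloring

Our instances are matching markets with disjoint *blocks* $B_1,\dots,B_g$ of *slots*. Block $B_c$ has $\rho_c=Q^{c-1}\rho$ slots, where $Q\ge2$ is an integer and $\rho$ is a multiple of four. Write $s_c=\rho_1+\dots+\rho_c\le2\rho_c$.

Each seller has a *class* $c\in[g]$. It has *home* edges to some slots of $B_c$, and *guest* edges to all slots of $B_1,\dots,B_{c-1}$. Edges have nonnegative weights. Let $u_0(S)$ be the maximum weight of a matching of sellers in $S$ to slots.

The sellers are grouped into pairs. A random coloring $\chi$ makes one member of each pair red and the other blue, uniformly and independently across pairs. A matching is *admissible* if each block $B_k$ holds at most $3\rho_k/4$ guests of each color. Let $u_\chi(S)$ be the maximum weight of an admissible matching. Superscripts $0$ and $\chi$ indicate which utility is used.

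To reach exactly $m$ sellers, we pad with sellers whose contribution is additive. Their value and threshold both equal the smallest existing threshold, and they get weight $w_j=0$ below. Padding preserves feasibility, the spread, the other sellers' shares and both utility classes.

**Lemma 1.** *Let $\xi=\sqrt{2m}\,e^{-\rho/16}\le1/2$. Suppose that positive thresholds $\tau$ and nonzero weights $w\ge0$, both independent of $\chi$, satisfy*
$$\sum_jw_j\psi^0_j(S)\le\frac1\eta\sum_jw_j\tau_j\qquad\text{for every }S. \tag{4}$$
*There is a share oracle for $u_\chi$ of relative error $2\xi$ against which any algorithm making $q$ queries outputs an $(\eta/2)$-fair allocation with probability at most $2m(q+1)\xi$. The probability is over $\chi$ and the algorithm's coins.*

*Proof.* Fix $S$ and a matching that attains $u_0(S)$. Among its guests in $B_k$, the red count minus the blue count is a sum of at most $\rho_k$ independent uniform signs. If one color has more than $3\rho_k/4$ guests, this sum exceeds $\rho_k/2$ in absolute value. By Hoeffding's inequality, that has probability at most $2e^{-\rho_k/8}$. There are at most $m$ blocks and $u_\chi\le u_0$, so
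$$\Pr[u_\chi(S)\ne u_0(S)]\le\xi^2.$$

A marginal involves two sets, and under either utility it lies in $[0,u_0(\{j\})]$. Thus, for $j\in S$, inequality (2) gives
$$\mathbb E_\chi|\psi_j^\chi(S)-\psi_j^0(S)|\le2\xi^2u_0(\{j\})\le2m\xi^2\psi_j^0(S).$$
Averaging over bundles and applying Markov's inequality, we get for every fixed $\mathbf x$ and $j$
$$\Pr\big[\,|p_j^\chi(\mathbf x)-p_j^0(\mathbf x)|>\xi\,p_j^0(\mathbf x)\big]\le2m\xi. \tag{5}$$

Let the share oracle answer $\psi_j^0(S)$ whenever this is a valid answer, and answer exactly otherwise. Apply (5) to the allocation that always uses $S$. It shows that a fixed query is answered as under $u_0$, except with probability $2m\xi$.

Now fix the algorithm's coins and run it with the answers of $u_0$. This determines at most $q$ queries and an output $\mathbf x$. By (4), some seller has $p_j^0(\mathbf x)\le\tau_j/\eta$. Except with probability $2m(q+1)\xi$, the run on $u_\chi$ is identical and $p_j^\chi(\mathbf x)\le(1+\xi)\tau_j/\eta<2\tau_j/\eta$. ∎

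From now on take $\rho=4\lceil m^{1-\delta/2}\rceil$ and $q=\exp(m^{1-\delta})$. For large $m$, we have $2\xi\le\exp(-m^{1-\delta})$ and $2m(q+1)\xi\le1/m$. It therefore suffices to build instances that are feasible for every $\chi$ and satisfy (4).

### 3.2 Weighted Matroid Rank Utilities

For each slot $b\in B_c$ and each *tier* $d\in[g]$, create a *cell* of $a_d=2^{2g-d+1}$ sellers of class $c$ whose only home is $b$. Sellers are paired within cells. For a seller $j$ of class $c$ and tier $d$, set
$$v_j=\gamma^c2^{-d},\qquad \tau_j=\frac{v_j}{40a_d}=\frac{\gamma^c4^{-g}}{80},\qquad w_j=\frac1{\rho_cv_j}.$$
Every edge at $j$ has weight $v_j$. Each of the $g^2$ combinations of class and tier contributes $1/40$ to $\sum_jw_j\tau_j$, so this sum is $g^2/40$.

Class $c$ has fewer than $2^{2g+1}\rho_c$ sellers. We use two settings of the parameters.

| Setting | $\gamma$ | $Q$ | Spread | Number of sellers |
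|---|---|---|---|---|
| A | $1$ | $2^{4g+3}$ | $1$ | at most $2^{5g^2}\rho$ |
| B | $2^g$ | $2$ | at most $2^{g^2}$ | at most $2^{3g+1}\rho$ |

Both $u_0$ and $u_\chi$ are weighted matroid rank functions. For $u_0$ the matroid is transversal. For $u_\chi$, route the guest edges of each color into $B_k$ through $3\rho_k/4$ relay vertices. A set of sellers has an admissible matching exactly when it can be linked to slots by vertex-disjoint paths. Such sets are the independent sets of a matroid, called a gammoid [16].

**Lemma 2.** *In both settings, the thresholds are feasible for $u_\chi$ for every $\chi$.*

*Proof.* Pick a color uniformly at random. From each cell of tier $d$, pick $2^d\le a_d/2$ sellers of that color uniformly at random. Call the resulting bundle $S$. A seller of tier $d$ belongs to $S$ with probability $2^d/a_d$.

Fix $S$ and a seller $j\in S$ of class $c$, tier $d$ and home $b$. Suppose that $j$ arrives at time $t$, and let $P$ be the earlier members of $S$ of score at least $v_j$. The class-$c$ members of $P$ have tier at most $d$, and $S$ has fewer than $2^{d+1}$ such sellers per home. By Markov's inequality, with probability at least $1-t2^{d+1}-4t2^{d+1}$ both of the following hold:

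- No member of $P$ has home $b$.
- Fewer than $\rho_c/4$ members of $P$ have class $c$.

In this event, take a maximum-cardinality admissible matching of $P$. All its sellers have the same color, so $B_c$ holds at most $3\rho_c/4$ guests and has a free slot. If $b$ is occupied, its occupant is a guest and can move to the free slot. We can then match $j$ to $b$, so $j$ is fresh. Therefore
$$\varphi_j^\chi(S)\ge\int_0^1\max\{0,1-10\cdot2^dt\}\,dt=\frac1{20\cdot2^d}.$$
By (3), the expected payment to $j$ is at least $\frac{2^d}{a_d}\cdot\frac{v_j}2\cdot\frac1{20\cdot2^d}=\tau_j$. ∎

**Lemma 3.** *In both settings, $\sum_jw_j\psi_j^0(S)\le6g$ for every $S$.*

*Proof.* We work in the matroid of $u_0$. Let $S_c$ be the class-$c$ part of $S$. By (3), it suffices to prove
$$\sum_c\frac1{\rho_c}\sum_{j\in S_c}\varphi_j(S)\le6g. \tag{6}$$
We use two facts.

(i) The sellers of class $c$ have rank at most $s_c\le2\rho_c$.

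(ii) Let $P$ be a set of sellers of class $c'$ whose size exceeds its number of distinct homes by at least $s_{c'-1}$. Then $P$ spans every seller of a smaller class.

For (ii), note that $P$ can fill its homes and all of $B_1,\dots,B_{c'-1}$. These are all the slots adjacent to $P$ or to a seller of a smaller class.

**Setting A.** Here the score depends only on the tier, and smaller tiers have larger scores. Call $(c,d)$ *crowded* if $S_c$ has at least $3\rho_c$ sellers of tier at most $d$. We split the terms of (6) into three groups.

First consider the pairs $(c,d)$ that are not crowded. For a fixed $c$, they together contain fewer than $3\rho_c$ members of $S$. Their total contribution is at most $3g$.

Next, for each $d$, consider the largest $c$ for which $(c,d)$ is crowded, if there is one. Fresh sellers of equal score form an independent set, so by (i) this pair contributes at most $2$. The total is at most $2g$.

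For every remaining pair $(c,d)$, some $(c',d)$ with $c'>c$ is crowded. Hence $S_{c'}$ contains $(3\rho_{c'}-\rho_{c'})/2=\rho_{c'}$ disjoint *couples*, each consisting of two sellers with a common home and tiers at most $d$. Let $T$ be the first time at which $s_{c'-1}$ of these couples have fully arrived. By (ii), a seller $j$ of class $c$ and tier $d$ is not fresh if it arrives after $T$.

The squared completion times of the couples are independent and uniform on $[0,1]$. Their $s$-th smallest value has mean $s/(\rho_{c'}+1)$. Since $T$ is independent of the arrival time of $j$,
$$\varphi_j(S)\le\mathbb E[T]\le\sqrt{\mathbb E[T^2]}=\sqrt{\frac{s_{c'-1}}{\rho_{c'}+1}}\le\sqrt{\frac2Q}=2^{-2g-1}.$$
Class $c$ has fewer than $2^{2g+1}\rho_c$ sellers, so these terms contribute at most $1$ per class. The three groups sum to at most $6g$.

**Setting B.** Here every seller of a larger class has a larger score. Define
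$$Z_{g+1}=1,\qquad Z_c=\max\Big\{Z_{c+1},\ \frac{|S_c|}{2\rho_c}\Big\}.$$
Then $Z_1\le4^g$.

Fix $c$. If $Z_{c+1}=1$, put $T=1$. Otherwise choose $c'>c$ with $|S_{c'}|=2\rho_{c'}Z_{c+1}$, and let $T$ be the time of the $(2\rho_{c'})$-th arrival from $S_{c'}$. In either case $\mathbb E[T]\le1/Z_{c+1}$, and $T$ is independent of the arrivals from $S_c$. Since $\rho_{c'}\ge s_{c'-1}$ when $Q=2$, fact (ii) shows that no seller of class $c$ arriving after $T$ is fresh.

Let $F_t$ consist of those $j\in S_c(t)$ that are not spanned by the other members of $S_c(t)$ of score at least $v_j$. This set is independent, because a lowest-scoring member of a circuit is spanned by the others. By (i),
$$\mathbb E|F_t|\le\min\{t|S_c|,2\rho_c\}\le2\rho_c\min\{tZ_c,1\}.$$
Given that $j\in S_c$ arrives at time $t$, it is fresh with probability at most $\Pr[T>t]\cdot\Pr[j\in F_t]/t$. Consequently,
$$\frac1{\rho_c}\sum_{j\in S_c}\varphi_j(S)\le2\,\mathbb E\int_0^T\min\Big\{Z_c,\frac1t\Big\}dt\le2\int_0^{1/Z_{c+1}}\min\Big\{Z_c,\frac1t\Big\}dt=2+2\ln\frac{Z_c}{Z_{c+1}}.$$
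The second inequality is Jensen's, as the integral is increasing and concave in $T$. Summing over $c$ gives at most $2g+2\ln Z_1\le6g$. ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, the instances are feasible and satisfy (4) with $\eta=g/240$.

- If $\Delta\le m$, use Setting A with $g=\lfloor\sqrt{\delta\log m/20}\rfloor$.
- If $\Delta>m$, use Setting B with $g=\lfloor\min\{\sqrt{\log\Delta},\ \delta\log m/12\}\rfloor$.

In both cases the spread is at most $\Delta$ and $g=\Omega_\delta(\Lambda(m,\Delta))$. Before padding there are at most $2m^{\delta/4}\rho\le m$ sellers, for large $m$. Apply Lemma 1 and fix a coloring on which the success probability is at most its average. ∎

### 3.3 Gross Substitutes Utilities

We use two published facts. Weighted matroid rank functions are gross substitutes [14]. If $f_1,\dots,f_g$ are gross substitutes, then so is their *convolution*, which assigns to $S$ the maximum of $\sum_kf_k(S_k)$ over partitions $(S_1,\dots,S_g)$ of $S$ [10].

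*Proof of Theorem 3.* Take $Q=2$ and $g=\lfloor\delta\log m/4\rfloor$. Class $c$ has $\rho_c/2$ sellers, paired within the class, and each has home edges to all of $B_c$. An edge from class $c$ to block $B_k$ has weight $c-k+1$. Set $\tau_j=1/2$ for all sellers and $w_j=1/\rho_c$ in class $c$. Then $\sum_jw_j\tau_j=g/4$, and there are fewer than $2^g\rho\le m$ sellers.

The sets that can be admissibly placed in a single block form a laminar matroid. So $u_\chi$ is a convolution of $g$ weighted matroid rank functions, and it is gross substitutes.

For feasibility, offer all red sellers or all blue sellers, each with probability $1/2$. Let $j$ be an offered seller of class $c$. The other offered sellers can fill at most $3\rho_c/4+\rho_c/4-1$ slots of $B_c$. Thus every marginal of $j$ is at least $1$, and its expected payment is at least $1/2$.

To prove (4), let $\nu_i$ count the members of $S$ of class at least $i$. The weight of a matching is the sum, over $i$, of the number of sellers of class at least $i$ matched into $B_1\cup\dots\cup B_i$. Filling the slots in block order with sellers in decreasing class order maximizes all these numbers at once. Hence $u_0(S)=\sum_i\min\{s_i,\nu_i\}$, and a seller $j\in S$ of class $c$ has
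$$\psi_j^0(S)=\sum_{i\le c}\min\{1,s_i/\nu_i\}.$$
Let $k$ be the largest index with $\nu_k>s_k$, or $0$ if there is none. For $i\le k$ we have $s_i/\nu_i\le s_i/s_k\le2^{i-k}$.

A class $c\le k$ therefore contributes at most $2^{c-k}$ to $\sum_jw_j\psi_j^0(S)$, and these classes together contribute at most $2$. A seller of class $c>k$ contributes at most $(2+c-k)/\rho_c\le3/\rho_{k+1}$, and $S$ has $\nu_{k+1}\le s_{k+1}\le2\rho_{k+1}$ such sellers. The total is at most $8$. So (4) holds with $\eta=g/32$, and Lemma 1 completes the proof. ∎

## 4 THE APPROXIMATION ALGORITHM

### 4.1 The Oracle

Fix one weighted matroid rank utility $u$. Discard the sellers with $u(\{j\})=0$. For the others, $v_j=u(\{j\})$, and a set $I$ is independent exactly when $u(I)=v(I)$. Value queries thus provide an independence oracle.

We use the matroid union theorem [16]: the unions of $K$ independent sets form a matroid, in which a maximum-score independent set can be found in polynomial time. For $K\ge m$, every set is such a union.

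**Lemma 4.** *Let $N_1\subseteq\dots\subseteq N_L$ be sets of sellers, and define*
$$W(S)=\sum_{k=1}^L2^{-k}\sum_{j\in N_k}\psi_j(S).$$
*In time polynomial in $m$ and $L$, one can find a bundle $X$ with $W(X)\ge\max_SW(S)/\alpha$, where $\alpha=\min\{1+\ln m,\ 6\lceil\sqrt L\rceil\}$.*

*Proof.* Put $\tilde w_j=\sum_{k:j\in N_k}2^{-k}$, so that $W(S)=\sum_j\tilde w_j\psi_j(S)$.

**The candidates.** The first candidate is an independent set $I^*$ maximizing $\sum_{j\in I}\tilde w_jv_j$. Call this maximum $A$. Then $W(I^*)=A$.

For the others, let $h=\lceil\sqrt L\rceil$ and split $[L]$ into at most $h$ intervals of at most $h$ integers each. For $k$ in an interval $J$, put $K_k=16^{\max J-k}$. Let $X_k\subseteq N_k$ be a union of $K_k$ independent sets with maximum total score. Define
$$V_k=\frac{v(X_k)}{K_k},\qquad X_J=\bigcup_{k\in J}X_k,\qquad C_J=\frac13\sum_{k\in J}2^{-k}V_k.$$
We return the candidate $I^*$ or $X_J$ that corresponds to the largest of the numbers $A$ and $C_J$.

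**Each $X_J$ has $W(X_J)\ge C_J$.** Fix $k\in J$, and put $t=1/K_k$ and $R=X_k(t)$. We first use a standard correlation-gap argument (cf. [2]). Partition $X_k$ into $K_k$ independent sets, some possibly empty. Each part $I$ satisfies
$$v(I)=u(I)\le u(R)+\sum_{j\in I}u(j\mid R-j).$$
Average over the parts and take expectations. Since $j$ belongs to $R$ with probability $t$, independently of $R-j$,
$$V_k\le\mathbb E\,u(R)+\mathbb E\sum_{j\in R}u(j\mid R-j)\le2\,\mathbb E\,u(R).$$

Now let the bundle $X_J$ arrive. The marginals earned by time $t$ sum to $u(X_J(t))\ge u(R)$. In expectation, sellers outside $N_k$ earn at most $t\,v(X_J\setminus N_k)$ of this sum. These sellers lie in sets $X_\ell$ with $\ell\in J$ and $\ell>k$. Therefore
$$\sum_{j\in N_k}\psi_j(X_J)\ge\frac{V_k}2-\sum_{\ell\in J,\ \ell>k}16^{k-\ell}V_\ell.$$
Multiplying by $2^{-k}$ and summing over $k\in J$ gives
$$W(X_J)\ge\Big(\frac12-\sum_{s\ge1}8^{-s}\Big)\sum_{k\in J}2^{-k}V_k\ge C_J.$$

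**No bundle is much better.** Fix $S$, and split the integral (1) at time $16^{-h}$.

For any set $R$, a seller $j\in R$ with $u(j\mid R-j)>0$ lies in every optimal independent subset of $R$. These sellers therefore form an independent set, and
$$\sum_{j\in S}\tilde w_j\,\mathbb E\big[u(j\mid S(t)-j)\big]=\frac1t\,\mathbb E\sum_{j\in S(t)}\tilde w_j\,u(j\mid S(t)-j)\le\frac At. \tag{7}$$
So the times after $16^{-h}$ contribute at most $Ah\ln16\le3hA$ to $W(S)$.

By submodularity and monotonicity, the expected credit earned by $N_k$ before time $16^{-h}$ is at most $\mathbb E\,u(N_k(1/K_k))$. This is at most $V_k$, as follows. Assign each member of $N_k$ independently to one of $K_k$ uniformly random parts. Each part is distributed as $N_k(1/K_k)$. The optimal independent subsets of the parts are disjoint, and their union has total score at most $v(X_k)=K_kV_k$.

Combining the two ranges of times,
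$$W(S)\le3hA+3\sum_JC_J\le6h\max\{A,\max_JC_J\}.$$

Finally, split (1) at time $1/m$ instead. Earlier times contribute at most $\frac1m\sum_j\tilde w_jv_j\le A$. By (7), later times contribute at most $A\ln m$. Hence also $W(S)\le(1+\ln m)A$. ∎

### 4.2 Meeting the Thresholds

*Proof of Theorem 2.* We may assume that some threshold is positive. Put $L=\lceil\log(2m\Delta)\rceil$, so that the factor of Lemma 4 is $\alpha=O(\Lambda(m,\Delta))$. A *profile* is an allocation that gives each type a single bundle.

**One step.** Let $\lambda\ge0$ be a nonzero vector supported on sellers with positive thresholds. Set $w_j$ proportional to $\lambda_j/\tau_j$ on this support and zero elsewhere, scaled so that $\max_jw_j=1$. Let $N_k=\{j:w_j\ge2^{-k}\}$ for $k\in[L]$.

The weights of Lemma 4 satisfy $\tilde w_j\le2w_j$ for all $j$, and $\tilde w_j\ge w_j/2$ for $j\in N_L$. Sellers outside $N_L$ contribute at most $m\tau_{\max}2^{-L}\le\tau_{\min}/2$ to $\sum_jw_j\tau_j$, where $\tau_{\min}$ is the smallest positive threshold. This is at most half of the sum. Hence $\sum_j\tilde w_j\tau_j\ge\frac14\sum_jw_j\tau_j$.

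Let $W_i$ be the objective of Lemma 4 for type $i$. Feasibility gives $\sum_i\mu_i\max_SW_i(S)\ge\sum_j\tilde w_j\tau_j$. Applying the lemma to each type yields a profile whose payments $p$ satisfy $\sum_jw_jp_j\ge\sum_jw_j\tau_j/(8\alpha)$.

We estimate the payments by sampling arrival orders (cf. [11]). By (2) and the Chernoff bound, $O(m\log(nm))$ samples per type give estimates $\hat p_j\in[p_j/2,p_j]$ with failure probability inverse-polynomial in $nm$. With $q_j=\hat p_j/\tau_j$ we obtain
$$\sum_j\lambda_jq_j\ge\frac1{16\alpha}\sum_j\lambda_j. \tag{8}$$

**The iteration.** Let $H=\lceil\log m\rceil+1$, and start with $y_j=0$ for all $j$. A seller is *active* if $\tau_j>0$ and $y_j<H$. While some seller is active, do the following:

1. Apply the step above with $\lambda_j=2^{-\lfloor y_j\rfloor}$ for active sellers and $\lambda_j=0$ for the others.
2. Record the profile with weight $\sigma=1/\max_{j\text{ active}}q_j$.
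3. Add $\sigma q_j$ to $y_j$ for each active seller.

Each round raises some active $y_j$ by $1$, so there are at most $mH$ rounds. With high probability all estimates are valid, and we assume that they are.

Let $\Phi=\sum_{j\text{ active}}2^{-y_j}$, which is at most $m$ initially. By (8), $\sum_{j\text{ active}}2^{-y_j}q_j\ge\Phi/(32\alpha)$. Since $2^{-z}\le1-z/2$ on $[0,1]$, a round multiplies $\Phi$ by at most $1-\sigma/(64\alpha)$, even before newly inactive sellers are removed.

A seller that is active in the last round ends with $y_j<H+1$. Writing $\Sigma$ for the total recorded weight, we conclude that
$$2^{-H-1}\le m\,e^{-\Sigma/(64\alpha)},\qquad\text{and so}\qquad\Sigma\le90\alpha H.$$
Mix the recorded profiles with probabilities $\sigma/\Sigma$. Every seller receives at least $\tau_jH/\Sigma\ge\tau_j/(90\alpha)$.

Finally, use this mixture with probability $\varepsilon$, and otherwise give every type the full bundle $N$. The result is $(90\alpha/\varepsilon)$-fair and has the claimed revenue. ∎

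For arbitrary monotone submodular utilities, we have $\sum_{j\in N_k}\psi_j(S)\le u(N_k)$ and $W(N_k)\ge2^{-k}u(N_k)$. So the set $N_k$ maximizing $2^{-k}u(N_k)$ can replace Lemma 4, with $\alpha=L$. This recovers a logarithmic guarantee as in [6, 9], and shows that Theorem 3 is tight for equal thresholds.

## 5 SUMMARY AND FUTURE DIRECTIONS

We determined, up to a constant, the best fairness factor for weighted matroid rank utilities in the value-oracle model, for every spread of the thresholds. With equal thresholds it is $\Theta(\sqrt{\log m})$, whereas gross substitutes already require $\Theta(\log m)$. Share oracles with exponentially small relative error improve neither bound.

Three questions remain. Our lower bounds use the oracle's nonzero error, so they do not cover shares reported exactly. They also do not apply to explicitly represented matroids, and graphic or partition matroids may admit better algorithms. Finally, we have not determined the optimal factor for gross substitutes when the spread is superpolynomial in $m$.

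## REFERENCES

[1] A. Agarwal, M. A. Dahleh, and T. Sarkar. 2019. A Marketplace for Data: An Algorithmic Solution. In *EC*. 701–726.

[2] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. 2012. Price of Correlations in Stochastic Optimization. *Operations Research* 60, 1.

[3] H. Akrami and B. R. Chaudhury. 2026. The Complexity of Fair and Stable Data Exchange. arXiv:2611.27438.

[4] M. Babaioff, N. Immorlica, and R. Kleinberg. 2007. Matroids, Secretary Problems, and Online Mechanisms. In *SODA*.

[5] G. Berbeglia and G. Joret. 2016. Assortment Optimisation under a General Discrete Choice Model: A Tight Analysis of Revenue-Ordered Assortments. arXiv:1606.01371.

[6] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala, and G. S. Sankar. 2024. Data Exchange Markets via Utility Balancing. In *WWW*. 57–65.

[7] U. Feige, V. S. Mirrokni, and J. Vondrák. 2011. Maximizing Non-monotone Submodular Functions. *SIAM Journal on Computing* 40, 4.

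[8] N. Garg and J. Könemann. 2007. Faster and Simpler Algorithms for Multicommodity Flow and Other Fractional Packing Problems. *SIAM Journal on Computing* 37, 2.

[9] N. J. Joseph, J. Song, and B. R. Chaudhury. 2026. Fair Revenue Distribution in Data Markets: Extended Abstract. In *AAMAS*.

[10] B. Lehmann, D. Lehmann, and N. Nisan. 2006. Combinatorial Auctions with Decreasing Marginal Utilities. *Games and Economic Behavior* 55, 2.

[11] D. Liben-Nowell, A. Sharp, T. Wexler, and K. Woods. 2012. Computing Shapley Value in Supermodular Coalitional Games. In *COCOON*.

[12] H. Nagamochi, D.-Z. Zeng, N. Kabutoya, and T. Ibaraki. 1997. Complexity of the Minimum Base Game on Matroids. *Mathematics of Operations Research* 22, 1.

[13] G. Owen. 1972. Multilinear Extensions of Games. *Management Science* 18, 5.

[14] R. Paes Leme. 2017. Gross Substitutability: An Algorithmic Survey. *Games and Economic Behavior* 106.

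[15] S. A. Plotkin, D. B. Shmoys, and É. Tardos. 1995. Fast Approximation Algorithms for Fractional Packing and Covering Problems. *Mathematics of Operations Research* 20, 2.

[16] A. Schrijver. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer. Chapters 39–42.

[17] Z. Svitkina and L. Fleischer. 2011. Submodular Approximation: Sampling-based Algorithms and Lower Bounds. *SIAM Journal on Computing* 40, 6.
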